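\documentclass{elsart}

\usepackage{natbib}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\begin{frontmatter}

\title{On posterior convergence of Bayesian wavelet thresholding: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of \citet{lian07} on the
posterior rate of convergence of Bayesian wavelet thresholding in
Besov spaces. A one-dimensional inequality shows that, whatever the
data, the posterior stays close to a linear estimator. The theorem
then follows from the bias and variance of that estimator. No tests,
entropy bounds or prior mass estimates are needed, and the squared
rate improves by a logarithmic factor. Together with an elementary
prior mass bound, the same inequality also covers the prior
restricted to a Besov ball.
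\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

A nonparametric Bayesian procedure is commonly judged by how fast its
posterior gathers around the parameter $\beta^0$ that generated the
data $X$. The posterior converges at rate $\epsilon_n$ if, for some
constant $M$,
\[
\Pi(\beta: \|\beta-\beta^0\|_2^2>M\epsilon_n^2\,|\,X)\rightarrow 0
\mbox{ in probability}.
\]
The general theory of \citet{ghosal00}, \citet{shen01} and
\citet{ghosal07} obtains such rates from the entropy of the model and
the prior mass near the truth.

In wavelet estimation, \citet{abramovich98} gave each coefficient a
prior that mixes a normal distribution with an atom at zero. The risk
of the resulting point estimators over Besov balls was studied by
\citet{abramovich04}, and \citet{pensky06} considered other priors
and errors. \citet{lian07} obtained a rate for the whole posterior.
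His proof combines the testing theorem of \citet{ghosal07}, the
entropy bounds of \citet{nickl07}, and a Gaussian small ball
calculation based on \citet{shen01}. We know of no other published
proof for this prior.

In sequence models one can also bound the posterior second moment
and apply Markov's inequality. This is standard for normal priors
\citep[Section 1.7]{castillo24}. It was carried out by
\citet{castillo18} for mixtures of an atom and a heavy-tailed
density, and by \citet{dolera24} for Laplace priors. The difficulty
outside the normal case is that a nonlinear function of the
observation has to be averaged over the noise.

The present paper avoids that average. We center the posterior at the
linear estimator that would be its mean if the prior had no atom. The
posterior weight of the atom decays like a normal density in its
distance from this center. This gives a bound on the spread of the
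posterior which is free of the data and holds at every resolution
level, so only the risk of the linear estimator remains to be
computed.

The argument has several close relatives. The bounded shrinkage
property of \citet{johnstone05} compares a Bayes rule for a
heavy-tailed prior with the observation, uniformly in the data.
\citet{jiang09} bound the posterior second moment about the
observation by applying Jensen's inequality to an exponential moment.
\citet{castillo14} uses exponential moments about the observation at
low resolution levels, with a separate argument at high levels. It is
the shrunken center that lets one inequality serve at all levels here.

Section \ref{sec:mainresult} contains the theorem and its proof,
followed by a variant and a corollary. Section \ref{sec:discussion}
comments on the scope of the method.

\section{Main result}\label{sec:mainresult}

Expanding the white noise model $dX(t)=f(t)dt+n^{-1/2}dW(t)$ in an
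orthonormal wavelet basis on $[0,1]$ gives the observations
\[
X_{jk}=\beta^0_{jk}+z_{jk}/\sqrt{n},\qquad j\ge 0,\quad 0\le k<2^j,
\]
with independent standard normal $z_{jk}$. As in \citet{lian07}, the
scaling coefficient is taken as known, and we leave it out.
Throughout, $n\ge 2$ and $E$ is expectation over the noise.

Let $1\le p,q\le\infty$ and $s>\max(0,1/p-1/2)$. The Besov norm of a
sequence is
\[
\|\beta\|_{B^s_{p,q}}=\Big\{\sum_{j\ge 0}
2^{j(s+1/2-1/p)q}\|\beta_{j.}\|_p^q\Big\}^{1/q},
\]
read as a supremum over $j$ when $q=\infty$, and
$B^s_{p,q}(B)=\{\beta:\|\beta\|_{B^s_{p,q}}<B\}$. Put
\[
\alpha=\left\{\begin{array}{ll}2s+1,&p\ge 2,\\
2s+2-2/p,\quad&1\le p<2,\end{array}\right.
\qquad r_n=n^{-(\alpha-1)/\alpha},
\]
so that $\alpha>1$. The inequality
$\|\beta_{j.}\|_2\le 2^{j\max(0,1/2-1/p)}\|\beta_{j.}\|_p$ shows that
\begin{equation}\label{eqn:level}
\|\beta_{j.}\|_2^2\le B^2\,2^{-(\alpha-1)j}
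\qquad\mbox{for }\beta\in B^s_{p,q}(B).
\end{equation}

Under the prior $\Pi$ the coefficients are independent, with
\begin{equation}\label{eqn:prior}
\beta_{jk}\sim\pi_jN(0,a_j^2)+(1-\pi_j)\delta_0,\qquad
a_j^2\asymp 2^{-\alpha j},\quad \pi_j\asymp 2^{-\gamma j},
\end{equation}
where $\gamma\ge 0$. The letter $C$ stands for constants that depend
only on $s,p,B,\gamma$ and the constants implicit in
(\ref{eqn:prior}).

\begin{theorem}\label{maintheorem}
Under the prior (\ref{eqn:prior}), for all $\beta^0\in B^s_{p,q}(B)$,
\begin{equation}\label{eqn:risk}
E\int\|\beta-\beta^0\|_2^2\,d\Pi(\beta|X)\le Cr_n\log n.
\end{equation}
Consequently, with $\epsilon_n^2=r_n(\log n)^2$ and any $M>0$,
\[
E\,\Pi(\|\beta-\beta^0\|_2^2>M\epsilon_n^2\,|\,X)
\le\frac{C}{M\log n}\rightarrow 0.
\]
\end{theorem}

Remark: We have $r_n=n^{-2s/(2s+1)}$ for $p\ge 2$ and
$r_n=n^{-(2s+1-2/p)/(2s+2-2/p)}$ for $p<2$, so the second assertion
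contains Theorem 1 of \citet{lian07}. It is also uniform over the
ball, and it does not require the prior to charge the Besov space.

\textbf{Proof of Theorem 1.} Define
\[
v_j=\frac{1}{n+a_j^{-2}},\qquad m_{jk}=nv_jX_{jk},\qquad
K_j=\frac{3\sqrt{1+na_j^2}}{\pi_j},
\]
and $R_n=\sum_j2^jv_j\log K_j$. Note that $v_j\le\min(1/n,a_j^2)$ and
$1\le\log K_j\le C(j+\log n)$. By Lemma \ref{lemma:onedim} below and
Jensen's inequality, $(\beta_{jk}-m_{jk})^2$ has posterior mean at
most $4v_j\log K_j$. Hence, for every $X$,
\begin{equation}\label{eqn:spread}
\int\|\beta-m\|_2^2\,d\Pi(\beta|X)\le 4R_n.
\end{equation}
The linear estimator $m$ has error
$m_{jk}-\beta^0_{jk}=v_j(\sqrt n\,z_{jk}-a_j^{-2}\beta^0_{jk})$, so
by (\ref{eqn:level}),
\begin{equation}\label{eqn:linear}
E\|m-\beta^0\|_2^2\le\sum_jv_j\left(2^j+a_j^{-2}\|\beta^0_{j.}\|_2^2\right)
\le CR_n.
\end{equation}
Finally, splitting the series for $R_n$ at
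$J=\lfloor(\log_2n)/\alpha\rfloor$ gives
\begin{equation}\label{eqn:sum}
R_n\le\frac{C\log n}{n}\sum_{j\le J}2^j+C\sum_{j>J}j\,2^{-(\alpha-1)j}
\le Cr_n\log n.
\end{equation}
Since $\|\beta-\beta^0\|_2^2\le2\|\beta-m\|_2^2+2\|m-\beta^0\|_2^2$,
this proves (\ref{eqn:risk}). The second assertion is Markov's
inequality. $\quad\Box$

\begin{lemma}\label{lemma:onedim}
For all $j,k$ and every value of $X$,
\[
\int\exp\left\{\frac{(\beta_{jk}-m_{jk})^2}{4v_j}\right\}d\Pi(\beta|X)\le K_j.
\]
\end{lemma}

\textbf{Proof.} Prior and likelihood factorize, so the coefficients
are independent under the posterior. Completing the square in Bayes'
formula, as in \citet{abramovich98}, shows that $\beta_{jk}$ has
posterior $wN(m_{jk},v_j)+(1-w)\delta_0$, where
\[
\frac{1-w}{w}=\frac{1-\pi_j}{\pi_j}\sqrt{1+na_j^2}\;e^{-m_{jk}^2/(2v_j)}.
\]
In particular $1-w\le(K_j/3)e^{-m_{jk}^2/(2v_j)}$. The integral is
therefore
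\[
\sqrt2\,w+(1-w)e^{m_{jk}^2/(4v_j)}\le\sqrt2+K_j/3\le K_j.\quad\Box
\]

This completes the proof of the main theorem. \citet{lian07} states
it for the prior (\ref{eqn:prior}), but his argument works with the
restriction $\Pi^B=\Pi(\cdot\cap S)/\Pi(S)$ of that prior to
$S=B^s_{p,q}(B)$. To cover this reading as well, we show that the
result holds for $\Pi^B$ whenever $\Pi^B$ is defined. In the next
theorem and lemma, $C$ may also depend on $\beta^0$, $q$ and $\Pi$.

\begin{theorem}\label{restrictedtheorem}
Suppose that $\Pi(S)>0$ and $\beta^0\in S$. Then both bounds of
Theorem \ref{maintheorem} hold under the prior $\Pi^B$ for all large
$n$.
\end{theorem}

\textbf{Proof.} The function $u\mapsto u^{nv_j}$ is concave, so Lemma
\ref{lemma:onedim} and posterior independence give
\begin{equation}\label{eqn:exp}
\int e^{n\|\beta-m\|_2^2/4}\,d\Pi(\beta|X)\le\prod_{j,k}K_j^{nv_j}=e^{nR_n}.
\end{equation}
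Because $\Pi^B(\cdot|X)\le\Pi(\cdot|X)/\Pi(S|X)$, Jensen's inequality
yields
\[
\int\|\beta-m\|_2^2\,d\Pi^B(\beta|X)\le4R_n-\frac4n\log\Pi(S|X).
\]
In view of (\ref{eqn:linear}) and (\ref{eqn:sum}), it is enough to
show that $E\log\Pi(S|X)\ge-Cnr_n\log n$.

We use the usual Jensen bound for an integrated likelihood
\citep[cf.][]{ghosal00}. The prior lives on $l_2$ since $\alpha>1$,
and there the likelihood ratio
\[
\Lambda(\beta)=\exp\left\{\sqrt n\,\langle z,\beta-\beta^0\rangle
-n\|\beta-\beta^0\|_2^2/2\right\}
\]
has expectation one. Thus $E\log\int\Lambda\,d\Pi\le0$. For any
$U\subset S$ of positive prior mass, Jensen's inequality for $\Pi$
conditioned on $U$ now gives
\[
E\log\Pi(S|X)\ge E\log\int_U\Lambda\,d\Pi
\ge\log\Pi(U)-\frac n2\sup_{\beta\in U}\|\beta-\beta^0\|_2^2.
\]
Take $U=S\cap Q_n$, where
\[
Q_n=\{\beta:|\beta_{jk}-\beta^0_{jk}|\le1/n
\mbox{ for all $j\le J$ and all $k$}\}.
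\]
By (\ref{eqn:level}) the supremum is at most
$2^{J+1}n^{-2}+4B^2\sum_{j>J}2^{-(\alpha-1)j}\le Cr_n$. The following
lemma bounds the other term. $\quad\Box$

\begin{lemma}\label{lemma:cube}
Under the assumptions of Theorem \ref{restrictedtheorem},
$\Pi(S\cap Q_n)\ge e^{-Cnr_n\log n}$ for all large $n$.
\end{lemma}

\textbf{Proof.} Write $\|\cdot\|$ for the Besov norm, and let $P_J$
set all levels above $J$ to zero. Choose $B'<B$ with $\|\beta^0\|<B'$
and $t=\Pi(\|\beta\|<B')>0$, and let
\[
T_n=\{\beta:\|P_J\beta^0+(\beta-P_J\beta)\|<B'\}.
\]
Each $\beta$ with $\|\beta\|<B'$ lies in $T_n$ for large $n$. For
$q<\infty$ this is because $\|\beta-P_J\beta\|\rightarrow0$, and for
$q=\infty$ it is because the norm is a supremum over levels. By
Fatou's lemma, $\Pi(T_n)\ge t/2$ for large $n$.

Since $\alpha\ge2s$ and $\alpha>1$, we have $\alpha>s+1/2$. So,
uniformly on $Q_n$,
\[
\|P_J(\beta-\beta^0)\|\le n^{-1}\sum_{j\le J}2^{j(s+1/2)}\rightarrow0,
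\]
and $T_n\cap Q_n\subset S$ for large $n$. The events $T_n$ and $Q_n$
involve disjoint sets of levels, whence
$\Pi(S\cap Q_n)\ge t\,\Pi(Q_n)/2$.

For $j\le J$ we have $1/(Cn)\le a_j^2\le C$ and $\pi_j\ge n^{-C}$.
With $\varphi$ the standard normal density, it follows that
\[
\Pi(|\beta_{jk}-\beta^0_{jk}|\le1/n)\ge
\frac{2\pi_j}{na_j}\,\varphi\left(\frac{|\beta^0_{jk}|+1/n}{a_j}\right)
\ge n^{-C}e^{-(\beta^0_{jk})^2/a_j^2}.
\]
Multiplying these bounds and using (\ref{eqn:level}) gives
$\Pi(Q_n)\ge e^{-C2^J\log n}$, and $2^J\le nr_n$. $\quad\Box$

Rates for point estimators follow from (\ref{eqn:risk}) in the usual
way, with no need to confine the prior to a bounded set.

\begin{corollary}
Under the prior (\ref{eqn:prior}), the posterior mean $\hat\beta$ and
the coordinatewise posterior median $\tilde\beta$ satisfy
\[
E\|\hat\beta-\beta^0\|_2^2+E\|\tilde\beta-\beta^0\|_2^2\le Cr_n\log n
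\qquad\mbox{for all }\beta^0\in B^s_{p,q}(B).
\]
\end{corollary}

\textbf{Proof.} The squared mean of a random variable is at most its
second moment. By Markov's inequality, the square of any median is at
most twice the second moment. Apply both facts to the posterior law
of $\beta_{jk}-\beta^0_{jk}$, sum over $j,k$, and use
(\ref{eqn:risk}). $\quad\Box$

\section{Discussion}\label{sec:discussion}

The proof of Theorem \ref{maintheorem} consists of Lemma
\ref{lemma:onedim}, the risk of a linear estimator, and the summation
of one series. The Besov assumption enters only through
(\ref{eqn:level}), so $q$ plays no role and the cases $p\ge2$ and
$p<2$ are treated together. The risk bounds of \citet{abramovich04}
are not used. The method also gives a tail bound for each fixed data
set: by (\ref{eqn:exp}), the posterior probability that
$\|\beta-m\|_2^2>4R_n+4u/n$ is at most $e^{-u}$ for all $u>0$.

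\citet{lian07} suspected that the extra logarithm in his rate came
from the method of proof. The bound (\ref{eqn:risk}) has one
logarithm fewer. When $\gamma=0$ the remaining one can be removed as
well, since then $\log K_j\le C(1+\max(J-j,0))$ and the summation in
(\ref{eqn:sum}) gives $R_n\le Cr_n$. For $\gamma>0$ we do not claim
that the logarithmic factor is sharp.

Lemma \ref{lemma:onedim} relies on the independence of the
coefficients and on the normal component of the prior. We have not
treated the sieve prior that \citet{lian07} also considers, nor
heavy-tailed mixtures such as those of \citet{johnstone05}. For the
latter one aims at rates that linear estimators cannot attain when
$p<2$, so a different center would be needed.

\end{document}
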